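# When a Shared Reward Is Not Enough: Stable Boltzmann Equilibria of Cooperative Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative inverse reinforcement learning (CIRL) gives a human and a robot the same reward, known only to the human. We ask what this guarantees when the two adapt to each other and nobody coordinates their policies. We study turn-based games with finitely many candidate rewards and maximum-entropy (Boltzmann) actors. If the evidence in the human's optimal action outweighs any plausible reply by the robot, and rationality is at least logarithmic in the horizon, then *every* equilibrium is nearly optimal. In a repeated game where the robot's replies can make one hypothesis self-confirming, and the human can waste reward, *any* sequence of actions lasting a small constant fraction of the horizon is played in some stable equilibrium. In two families of games, these regimes meet exactly where the robot becomes more productive than the human. Finally, we prove a folk theorem for long repeated games with little noise. After one faint contrary reward is added to a known reward, with arbitrarily small prior probability, stability guarantees only what one of the actors could secure against an adversary. The bad outcomes occur with a correct prior and a robot that is all but certain of what the human wants.

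## 1 Introduction

"*Two men, who pull the oars of a boat, do it by an agreement or convention, tho' they have never given promises to each other.*" Hume's (1740) rowers want the same thing, and each adjusts to the other until the boat runs straight. Cooperative inverse reinforcement learning (Hadfield-Menell et al., 2016) puts a human **H** and a robot **R** in a similar position. Both receive the human's reward, and **R** must infer that reward from what **H** does.

Hadfield-Menell et al. analyze the optimal policy pair. They point out that nobody can program a human to follow it, and they leave open the *coordination problem* of how independent actors come to be mutual best responses. The case for CIRL depends on the answer, because the robot we live with is the one at the end of that process.

Bad Nash equilibria are easy to construct and easy to dismiss. They typically rest on arbitrary beliefs about events that never happen, or they collapse under a small perturbation. One might hope that noisy actors, exact Bayesian inference and a stability requirement would remove them. We give conditions under which this hope is justified, and conditions under which it fails badly.

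**Stable conventions.** We consider turn-based games with $T$ rounds and finitely many reward parameters, or *types*. Both actors follow the maximum-entropy model with rationality $\lambda$. Every action then has positive probability, so Bayes' rule determines every belief. An equilibrium is *stable* if no small change to the two policies, even a joint one, improves their common objective. If the reward is known, there is only one equilibrium, and it maximizes that objective.

**Games with no coordination problem.** Suppose each type has a strictly optimal pair of actions. Suppose also that, after her optimal action, every plausible reply leaves her with a smaller loss than any type who wanted something else. Theorem 1 shows that for $\lambda\ge C\log(2T)$, every equilibrium has total regret $O(1/\lambda)$. The dynamics may be stochastic.

**Stable misalignment.** Now consider a repeated game in which serving one type makes her the best explanation of every human action. If some other type can waste reward, Theorem 2 shows that for large $\lambda$ and $T$, any script of length $cT$ is played in a stable equilibrium. In a repeated, two-type version of the office-supplies example of Hadfield-Menell et al., Theorem 1 applies when the robot's output is smaller than the human's, and Theorem 2 applies when it is larger.

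**A folk theorem.** Take any repeated task with a known reward, and add one unlikely type with a faint preference for the opposite. Theorem 3 characterizes the stable outcomes in the limit of a faint preference, little noise and a long horizon. The worst of them pays the larger of two security levels: the human's against a hostile robot, and the robot's against a hostile human. For a task that needs both actors, this is the lowest possible reward.

## 2 Related Work

The closest work concerns solving CIRL games, failures of reward inference, and repeated games of common interest.

**Solving CIRL games.** Fisac et al. (2017) and Malik et al. (2018) compute solutions for a Boltzmann human who anticipates the robot's inference. We use the maximum causal entropy version of Boltzmann choice (Ziebart et al., 2010) for both actors. Unlike those models and the agent equilibria of McKelvey and Palfrey (1998), it counts future entropy as part of the value. This gives the actors one objective to improve.

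Lazarski and Fisac (2026) show that in *action-separable* games, one round of best responses starting from inverse reinforcement learning reaches an optimal equilibrium. Ananthakrishnan et al. (2026) design decentralized algorithms that attain a $1-1/e$ fraction of the optimum when the type changes between rounds and the robot observes its reward. These results concern particular procedures, whereas ours concern the set of equilibria. Our examples show that a free, fully revealing signal does not prevent stable failure. The bound in Theorem 1 resembles the entropy bound of Fern et al. (2014), whose human is not strategic.

**Failures of reward inference.** Carey (2018) shows that a CIRL robot with a misspecified reward model can be incorrigible. In our games nothing is misspecified. Our mechanism lets one hypothesis claim almost all observations, much as one cluster claims too many components at the bad local maxima of mixture likelihoods (Jin et al., 2016).

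**Repeated games.** Taking turns selects efficient play in pure coordination games with known payoffs (Lagunoff and Matsui, 1997). Uncertainty about a partner can also select it (Aumann and Sorin, 1989), but need not (Cripps and Thomas, 1997). Fudenberg and Maskin (1986) obtain a finite-horizon folk theorem from rare types with different payoffs. We borrow their use of a rare type, and the punishment paths of Abreu (1988). Attributing a surprise to the type who loses least by it is in the spirit of Cho and Kreps (1987).

Our setting is more constrained than those of the earlier folk theorems. The actors have identical payoffs under every type, we cannot choose any belief, and the equilibrium must withstand small joint deviations.

## 3 Coordination in CIRL Games

This section defines stable equilibria and states our results. Proofs are in the appendix.

### 3.1 Formulation

**Definition 1.** A *turn-based CIRL game* has a finite state set, finite action sets $A$ and $B$ with at least two elements each, and a finite type set $\Theta$ with a full-support prior $P_0$. It lasts $T$ rounds from a fixed initial state. Only **H** observes the type $\theta$.

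In each round **H** chooses $a\in A$, and then **R** sees $a$ and chooses $b\in B$. Both earn $r_\theta(s,a,b)$, and the next state is drawn from a kernel that does not depend on $\theta$. States and actions are public, and **R** does not observe rewards. The game is *repeated* if it has a single state.

A round of a repeated game can stand for a whole apprenticeship episode, with $a$ a demonstration and $b$ a deployment plan.

Let $V^*_\theta$ and $Q^*_\theta$ be the optimal values when both actors know $\theta$. The *loss* of a pair of actions is $\ell_\theta(a,b)=V^*_\theta-Q^*_\theta(a,b)\ge0$, where we suppress the time and state. The *regret* of type $\theta$ is her expected total loss, $\mathrm{Reg}_\theta$. In a repeated game, regret $O(\log|\Theta|)$ is always achievable, because **H** can spell out her type.

For a human policy $\pi$ and a robot policy $\sigma$, let

$$J(\pi,\sigma)=\mathbb E\sum_{t=1}^T\big[\lambda r_\theta(s_t,a_t,b_t)-\log\pi_\theta(a_t\mid h_{t-1})-\log\sigma(b_t\mid h_{t-1}a_t)\big],$$

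where $h_t$ is the public history after $t$ rounds.

**Definition 2.** A policy pair is an *equilibrium* if each policy maximizes $J$ given the other. An equilibrium is *stable* if it is a local maximum of $J$.

Given $\sigma$, define each type's cost-to-go by setting $L_\theta=0$ at the end of the game and

$$L_\theta(ha)=\sum_b\sigma(b\mid ha)\big[\lambda\ell_\theta(a,b)+\log\sigma(b\mid ha)+L_\theta(hab)\big],\qquad L_\theta(h)=-\log\sum_a e^{-L_\theta(ha)}.\tag{1}$$

Here $L_\theta(hab)$ is averaged over the next state. The human's best response is

$$\pi_\theta(a\mid h)=e^{L_\theta(h)-L_\theta(ha)}.\tag{2}$$

Let $w_\theta(h)$ be $P_0(\theta)$ times the product of the probabilities $\pi_\theta$ of the human actions in $h$. The robot's posterior is $\mu_h(\theta)\propto w_\theta(h)$. By backward induction, a pair is an equilibrium exactly when every history satisfies (2) and

$$\sigma(b\mid ha)\propto\exp\Big(-\sum_\theta\mu_{ha}(\theta)\big[\lambda\ell_\theta(a,b)+L_\theta(hab)\big]\Big).\tag{3}$$

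**Remark 1.** With one type, (1)–(3) have a unique solution, which maximizes $J$. Any coordination problem in these games is therefore caused by uncertainty about the reward.

### 3.2 When the Human Controls the Evidence

We call $\ell_\omega(a,b)-\ell_\theta(a,b)$ the *evidence* that the outcome $(a,b)$ gives for $\theta$ against $\omega$. It depends on the robot's action as well as the human's. Since **H** anticipates the reply, **R** treats the reply as part of what she chose.

**Definition 3.** A game is *self-revealing* with margin $\gamma>0$ if the following hold at every time and state.

1. Each type $\theta$ has one optimal pair $(a_\theta,b_\theta)$, and every other pair costs her at least $\gamma$.
2. If $\theta$ and $\omega$ have different optimal pairs, then $\ell_\omega(a_\theta,b)-\ell_\theta(a_\theta,b)\ge\gamma$ for every plausible reply $b$ to $a_\theta$.

A reply is *plausible* if, under some belief over $\Theta$, its expected loss exceeds that of the best reply by less than $\gamma$.

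**Theorem 1.** *Consider a self-revealing game with margin $\gamma$ and losses at most $R$. There is a constant $C=C(\gamma,R,|A|,|B|,|\Theta|)$ such that, if $\lambda\ge C\log(2T)$, every equilibrium satisfies*

$$\mathrm{Reg}_\theta\le\frac{4+2\log(1/P_0(\theta))}{\lambda}\qquad\text{for every }\theta.$$

**Remark 2.** The noise is essential. Consider the repeated *goal game*, with $A=B=\Theta$ and

$$r_\theta(a,b)=\mathbf 1[a=\theta]+k\,\mathbf 1[b=\theta].$$

It is self-revealing for $0<k<1$. Take two goals. Let type 2 always choose goal 2. Let type 1 choose goal 1, except for choosing goal 2 in rounds $2,\dots,n+1$. The robot chooses goal 1, but switches permanently to goal 2 if one of the first $n+1$ human actions departs from type 1's pattern. Without noise, this is a Nash equilibrium whenever $n\le k(T-n)$, and type 1 has regret $n$.

### 3.3 When the Robot Controls the Evidence

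Let $\bar\sigma_\omega(\cdot\mid a)$ be uniform on the replies to $a$ that are best for type $\omega$.

**Definition 4.** In a repeated game, a type $\omega$ is *absorbing* if

$$m:=\min_{\theta\ne\omega}\ \min_a\ \sum_b\bar\sigma_\omega(b\mid a)\big[\ell_\theta(a,b)-\ell_\omega(a,b)\big]>0.$$

An action $a$ is *wasteful* for $\theta$ if $\min_b\ell_\theta(a,b)>0$.

While **R** serves an absorbing type, every human action yields, on average, evidence for that type.

**Theorem 2.** *Consider a repeated game with an absorbing type $\omega$, in which some other type has a wasteful action. There are positive constants $c,C,\lambda_0,T_0$, depending only on the rewards and the prior, with the following property. For all $\lambda\ge\lambda_0$ and $T\ge T_0$, and every script $(a_1,b_1),\dots,(a_n,b_n)$ with $n\le cT$, there is a stable equilibrium in which:*

1. *for every type $\theta\neq\omega$, play begins with the script with probability at least $1-e^{-c\lambda T}$;*
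2. *after $t\le n$ rounds of the script, the posterior on $\omega$ is at most $\exp\big(\lambda C-\lambda\sum_{i\le t}\ell_\omega(a_i,b_i)\big)$.*

Repeating a wasteful action gives regret linear in $T$. The theorem holds for every full-support prior, and the noise level stays fixed as $T$ grows.

Two expectations hold the script in place. If **H** leaves it, **R** infers that she is type $\omega$ and serves $\omega$ from then on. This inference is correct, because that treatment makes leaving far more costly for everyone else. If **R** leaves the script, **H** must waste reward for a long time to avoid being taken for $\omega$. The robot stays on the script to spare her that cost.

Theorems 1 and 2 meet when the human cannot strengthen her signal by exaggerating.

**Corollary 1.** *Consider a repeated game with two types. Suppose each has a unique optimal pair, a unique best reply to each action, and a wasteful action. Let $e_\theta(a)$ be the evidence for $\theta$ when the robot answers $a$ with the other type's best reply. Suppose $e_\theta$ is largest at $a_\theta$ for both types, and put $e_*=\min_\theta e_\theta(a_\theta)$. Then Theorem 1 applies if $e_*>0$, and Theorem 2 applies if $e_*<0$.*

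**Example.** Repeat the office-supplies game of Hadfield-Menell et al. In each round **H** makes $(2,0)$, $(1,1)$ or $(0,2)$ paperclips and staples. The robot makes $(M,0)$, $(5M/9,5M/9)$ or $(0,M)$; the original game has $M=90$. A paperclip is worth $\theta$ and a staple $1-\theta$. Take $\Theta=\{0.1,0.9\}$.

The evidence for type $0.9$ is $0.8$ times the excess of paperclips over staples, so $e_*=0.8(2-M)$. For $M<2$, Theorem 1 applies. For $M>2$, Theorem 2 gives a stable equilibrium in which type $0.9$ makes paperclips for $\lfloor cT\rfloor$ rounds while the robot makes staples. After round $t$ of this, the robot's probability that she prefers staples is at most $e^{\lambda(C-1.6t)}$.

The goal game has the same threshold for any number of types. It is self-revealing for $0<k<1$, and every type is absorbing for $k>1$.

**Remark 3.** A powerful robot is one source of absorbing types, and a nearly indifferent hypothesis is another. The zero reward is absorbing whenever every other type has a unique optimal pair, however weak the robot is.

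### 3.4 What a Shared Reward Guarantees

Fix a reward $r$ on $A\times B$, with loss $\ell=\max r-r$ and $R=\max\ell$. Define

$$p=\min_a\max_b\ell(a,b),\qquad q=\max_a\min_b\ell(a,b).$$

The human can hold the loss to $p$ against a hostile robot. A robot that knows $r$ can hold it to $q$ against a hostile human.

**Theorem 3 (folk theorem).** *Consider the repeated game with two types, $r_\theta=r$ and $r_\omega=-\xi r$, where $\xi>0$ and $1/2\le P_0(\theta)<1$.*

1. *Every equilibrium satisfies*
$$\mathrm{Reg}_\theta/T\le\min(p,q)+\xi R+2\log(|A||B|)/\lambda.$$
2. *Let $\nu$ be any distribution on $A\times B$ with $\mathbb E_\nu\ell<\min(p,q)$, and let $0<\tau<1$. For all small enough $\xi$ and every such prior, there are positive $c,C,\lambda_0,T_0$ such that, for $\lambda\ge\lambda_0$ and $T\ge T_0$, some stable equilibrium has the following property. Under type $\theta$, with probability at least $1-e^{-c\lambda T}$, the frequencies of outcomes are within $\tau$ of $\nu$ in total variation, and the posterior on $\omega$ after each round $t\le(1-\tau)T$ is at most $e^{\lambda(C-ct)}$.*

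**Example.** Each actor can work or idle, and the reward is 1 if both work and 0 otherwise. Then $p=q=1$. If the reward is known and $\lambda$ is large, both almost always work. Now add a faint contrary type with prior probability $10^{-9}$. For large $\lambda$ and $T$, there is a stable equilibrium in which the human works and the robot idles in 99% of the rounds.

Our results carry over to iterated best response, in which the actors alternately maximize $J$.

**Proposition 1.** *From any initial robot policy, every limit point of iterated best response is an equilibrium. In Theorems 2 and 3(2), there is a nonempty compact set of equilibria with the stated properties such that every neighborhood of its robot policies contains a nonempty open set that the iteration never leaves.*

## 4 Conclusion and Future Work

Under the conditions of Theorem 1, mutual adaptation solves the coordination problem from every starting point. Under those of Theorems 2 and 3, a shared reward, a correct prior, exact inference and stability do not suffice. The robot can learn the objective and go on acting against it. A guarantee for such games needs a further ingredient, such as a chosen initialization or a robot that commits to a policy.

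Several questions remain open. Our two conditions leave a gap, for example when the human can exaggerate. Theorem 1 covers horizons up to exponential in $\lambda$. We show that bad equilibria trap an open set of initial policies, but not that common initializations lie in that set. Our construction also uses a finite type set and the exponential tails of Boltzmann choice. We do not know whether it extends to continuous priors, or to humans who slip at a rate independent of the stakes.

## 5 Appendix: Proofs

Throughout, $Z=\log(|A||B|)$, $R$ bounds all losses, and $|h|$ is the number of completed rounds in $h$.

### 5.1 Self-Revealing Games

**Proof of Theorem 1.** Put

$$\eta=\big(|A||B|+e^2\lambda R|B||\Theta|\big)e^{-\lambda\gamma/2}.$$

Choose $C$ so that $T\eta\le1$ and the estimates below that require large $\lambda$ hold.

For any distribution $\rho$ on $A\times B$,

$$\sum_{a,b}\rho(a,b)\Big[\tfrac\lambda2\ell_\theta(a,b)+\log\rho(a,b)\Big]\ge-\log\sum_{a,b}e^{-\lambda\ell_\theta(a,b)/2}\ge-\eta.$$

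Summing over rounds gives

$$L_\theta(h)\ge-1\quad\text{for all }h,\qquad L_\theta(\varnothing)\ge\tfrac\lambda2\mathrm{Reg}_\theta-1.\tag{4}$$

We prove by induction on the number $u$ of remaining rounds that

$$\mu_h(\theta)\,e^{L_\theta(h)}\le e^{\eta u}\qquad\text{for all }\theta.\tag{5}$$

At the initial history, (4) and (5) give the theorem.

The case $u=0$ is immediate. For $u>0$, let $\theta$ maximize the left side of (5). Write $g=ha_\theta$ and $\mu=\mu_g$. By (2) and Bayes' rule, every type $\phi$ satisfies

$$\mu(\phi)e^{L_\phi(g)}=\frac{\mu_h(\phi)e^{L_\phi(h)}}{\Pr(a_\theta\mid h)}.\tag{6}$$

Neither the robot's action nor the transition changes the posterior. So (4) and the induction hypothesis give, for all $\phi$ and $b$,

$$-1\le L_\phi(gb)\le\eta(u-1)+\log(1/\mu(\phi)).\tag{7}$$

Hence $\sum_\phi\mu(\phi)L_\phi(gb)$ lies in $[-1,\,1+\log|\Theta|]$. If the expected loss of $b$ under $\mu$ exceeds the minimum by at least $\Delta$, then (3) gives

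$$\sigma(b\mid g)\le e^2|\Theta|e^{-\lambda\Delta}.\tag{8}$$

Let $\omega$ be a type whose optimal pair differs from $\theta$'s. By (8), implausible replies have exponentially small probability. For large $\lambda$, Definition 3 therefore implies

$$\sum_b\sigma(b\mid g)\big[\ell_\omega(a_\theta,b)-\ell_\theta(a_\theta,b)\big]\ge\gamma/2.$$

By (1) and (7),

$$L_\theta(g)-L_\omega(g)\le-\lambda\gamma/2+2+\log(1/\mu(\theta)).$$

The choice of $\theta$ and (6) now give

$$\mu(\omega)\le\mu(\theta)e^{L_\theta(g)-L_\omega(g)}\le e^{2-\lambda\gamma/2}.$$

Thus almost all posterior mass lies on types whose optimal pair is $(a_\theta,b_\theta)$. For large $\lambda$, every $b\ne b_\theta$ then satisfies (8) with $\Delta=\gamma/2$. It follows that $\lambda\sum_b\sigma(b\mid g)\ell_\theta(a_\theta,b)\le\eta$.

Since $\log\sigma\le0$, equations (1) and (7) give $L_\theta(g)\le\eta u+\log(1/\mu(\theta))$. Substituting this in (6), and using $\Pr(a_\theta\mid h)\le1$, proves (5). ∎

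### 5.2 Enforcing a Protocol

Consider a repeated game with an absorbing type $\omega$, and put $D=\max\ell_\omega$. We construct stable equilibria by optimizing over a constrained set of robot policies and showing that no constraint binds.

**Normalization.** Define

$$f_\phi=\lambda\ell_\phi+z_\phi,\qquad z_\phi=\log\sum_{a,b}e^{-\lambda\ell_\phi(a,b)}\in[0,Z].$$

From now on we use $f_\phi$ in place of $\lambda\ell_\phi$ in (1) and (3). This adds a constant per round and changes no policy. Each round now contributes a relative entropy with respect to the distribution $e^{-f_\phi}$. For $\lambda\ge Z$, that contribution lies in $[0,\lambda(R+1)]$. In particular, all costs-to-go are nonnegative.

Let $F(\sigma)=\sum_\phi P_0(\phi)L_\phi(\varnothing)$, which is a constant minus $\max_\pi J(\pi,\sigma)$. A local minimum of $F$, together with the best response (2), is a local maximum of $J$.

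**Protocols.** A *protocol* is a finite tree of *active* histories, rooted at the empty history. Each active $h$ has a required action $a(h)$ and a suggested reply $b(h)$. Its successors $h\,a(h)\,b$, for $b\in B$, are either all active or all *released*. Once **H** plays $a\ne a(h)$ at an active history, that history $ha$ and all its continuations are *off protocol*.

A *budget* is a function $\beta$ that vanishes at released histories and satisfies one of the following:

- **(a)** $\beta(h)\ge R+\beta(h\,a(h)\,b)$ for every active $h$ and every $b$.
- **(b)** $\Theta=\{\theta,\omega\}$, and $\beta(h)\ge\ell_\theta(a(h),b(h))+\beta(h\,a(h)\,b(h))$ for every active $h$.

Below, $C$ denotes constants independent of $\lambda$, $T$ and the protocol.

**Lemma 1.** *Fix $\varepsilon>0$. There are $\lambda_0$ and $T_0$, depending only on the rewards, the prior and $\varepsilon$, such that the following holds for $\lambda\ge\lambda_0$ and $T\ge T_0$. Suppose a protocol has a budget satisfying*

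$$\beta(h)+2D|h|\le m(T-|h|)-4\varepsilon T\tag{9}$$

*at every active history. Then there is a stable equilibrium in which, for all $\theta\ne\omega$:*

1. *$\pi_\theta(a\mid h)\le e^{-\lambda\varepsilon T}$ for active $h$ and $a\ne a(h)$;*
2. *$w_\theta(h)\ge P_0(\theta)/2$ and $L_\theta(h)\le\lambda(\beta(h)+\varepsilon T)$ for active or released $h$;*
3. *$L_\omega(h)\le C\lambda$ for active $h$.*

**Proof.** Take $\lambda_0\ge\max(1,Z,4Z/\varepsilon)$, and let $\sigma^*(b\mid a)\propto e^{-f_\omega(a,b)}$. Let $\mathcal K$ be the compact set of robot policies satisfying two families of constraints.

- **(K1)** At every off-protocol history $g$ ending in a human action $a$, and for every $b$,
$$|\log\sigma(b\mid g)-\log\sigma^*(b\mid a)|\le T^{-3}.$$
- **(K2)** At every active or released $h$, and for every $\theta\ne\omega$,
$$L_\theta(h)\le U(h)+\lambda\varepsilon T/2,\qquad\text{where }U(h)=\lambda\beta(h)+Z(T-|h|).$$

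Constraint (K2) implies the bound on $L_\theta$ in part 2.

Define a reference policy $\sigma^\circ$ as follows. It plays $\sigma^*$ off protocol and answers a required action with the suggested reply. After release, it reads the name of a type $\phi$ from the next $\lceil\log_2|\Theta|\rceil$ human actions. It then replies in proportion to $e^{-f_\phi(a,b)}$, which lets type $\phi$ avoid all further cost.

Put $K=(R+1)\lceil\log_2|\Theta|\rceil$. The costs $L^\circ$ under $\sigma^\circ$ are at most $K\lambda$ for every type at released histories. At active histories, $\theta\ne\omega$ can follow the protocol and $\omega$ can leave it, so

$$L^\circ_\theta(h)\le U(h)+K\lambda,\qquad L^\circ_\omega(h)\le K\lambda.\tag{10}$$

Thus $\sigma^\circ\in\mathcal K$ for large $T$. Steps 1–3 apply to every $\sigma\in\mathcal K$.

*Step 1: values off protocol.* Define

$$k_\phi(a)=\sum_b\sigma^*(b\mid a)\big[f_\phi(a,b)+\log\sigma^*(b\mid a)\big],\qquad v_\phi=-\log\sum_ae^{-k_\phi(a)}.$$

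We have $e^{-k_\omega(a)}=\sum_be^{-f_\omega(a,b)}$, so $v_\omega=0$ and $0\le k_\omega(a)\le\lambda D+Z$. As $\lambda\to\infty$, $\sigma^*$ tends to $\bar\sigma_\omega$. For large $\lambda_0$ and $\theta\ne\omega$, Definition 4 therefore gives

$$k_\theta(a)\ge k_\omega(a)+\lambda(m-\varepsilon)\quad\text{for all }a,\qquad\text{and hence}\qquad v_\theta\ge\lambda(m-\varepsilon).\tag{11}$$

Let $g$ be off protocol, end in $a$, and have $u$ rounds left after the current one. Then

$$|L_\phi(g)-k_\phi(a)-uv_\phi|\le C\lambda/T.\tag{12}$$

Indeed, the left side is zero if the robot plays $\sigma^*$. Costs are $O(\lambda T)$, so a perturbation allowed by (K1) changes each step of (1) by $O(\lambda T^{-2})$. The recursion is 1-Lipschitz in the supremum norm and has at most $T$ steps.

*Step 2: behavior on protocol.* Let $h$ be active, $a\ne a(h)$ and $\theta\ne\omega$. By (2), (K2), (11), (12) and (9),

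$$\log\pi_\theta(a\mid h)\le\lambda\big[\beta(h)+\varepsilon T-(m-\varepsilon)(T-|h|)\big]+C\lambda/T\le-\lambda\varepsilon T.$$

This proves part 1. A union bound gives $w_\theta(h)\ge P_0(\theta)/2$ at active and released histories. The weights sum to at most 1, so also $\mu_h(\theta)\ge P_0(\theta)/2$.

Type $\omega$ can leave the protocol at any active $h$. By (12),

$$L_\omega(h)\le\lambda D+Z+C\lambda/T,$$

which proves part 3. If the successors of $h$ are active, it follows that

$$L_\omega(h\,a(h))\le2\lambda D+2Z+C\lambda/T\le\lambda(2D+\varepsilon).$$

Since $L_\omega(h)\ge0$, equation (2) gives, at every active history,

$$w_\omega(h)\ge P_0(\omega)\,e^{-\lambda(2D+\varepsilon)|h|}.\tag{13}$$

*Step 3: beliefs off protocol.* Suppose **H** leaves the protocol at $h$, with $u=T-|h|$ rounds left. Let $g$ be reached by her actions $a_1,\dots,a_j$, starting with the departure, and by any robot actions between them. Summing the logarithm of (2) and using (12) gives

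$$\log\frac{w_\phi(g)}{w_\phi(h)}=L_\phi(h)-\sum_{i\le j}k_\phi(a_i)-(u-j)v_\phi+O(\lambda).$$

Subtract this identity for $\omega$ from the one for $\theta\ne\omega$. By (K2), (11), (13) and (9),

$$\begin{aligned}\log\frac{w_\theta(g)}{w_\omega(g)}&\le\lambda\big[(2D+\varepsilon)|h|+\beta(h)+\varepsilon T-(m-\varepsilon)u\big]+C\lambda\\&\le-2\lambda\varepsilon T+C\lambda\le-\lambda\varepsilon T.\end{aligned}\tag{14}$$

So the robot is nearly certain of $\omega$ at every off-protocol history.

*Step 4: (K2) does not bind.* Now let $\sigma$ be any minimizer of $F$ on $\mathcal K$.

First, $\sigma$ has full support. Otherwise, take an earliest history where some reply has probability zero. This history is reached with positive probability, and it is not off protocol. Moving a small mass $x$ to that reply changes every type's cost there by $x\log x+O(x)<0$. The change preserves (K2) and lowers $F$, a contradiction.

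Suppose we replace $\sigma$ by $\sigma^\circ$ from a history $h$ onward. The human may keep her policy elsewhere, so $F$ changes by at most

$$\Pr(h)\sum_\phi\mu_h(\phi)\big[L^\circ_\phi(h)-L_\phi(h)\big],\qquad\text{where }\Pr(h)>0.\tag{15}$$

In case (a), every active history satisfies

$$L_\theta(h)-U(h)\le\max_b\big[L_\theta(h\,a(h)\,b)-U(h\,a(h)\,b)\big].\tag{16}$$

So (K2) at released histories implies (K2) everywhere, and replacement at a released history stays in $\mathcal K$. Minimality and (15) force $\sum_\phi\mu_h(\phi)L_\phi(h)\le K\lambda$ at each released $h$. Step 2 and (16) then give $L_\theta(h)\le U(h)+2K\lambda/P_0(\theta)$ at all active and released histories.

In case (b), suppose some active or released $h$ has

$$L_\theta(h)>U(h)+K\lambda+2K\lambda/P_0(\theta).$$

By (10), replacement at $h$ lowers $L_\theta(h)$ by more than $2K\lambda/P_0(\theta)$ and raises $L_\omega(h)$ by at most $K\lambda$. Thus (15) is negative. The new policy is in $\mathcal K$, since it agrees with $\sigma^\circ$ from $h$ onward and lowers $L_\theta$ at the ancestors of $h$. This contradicts minimality.

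In both cases $L_\theta(h)\le U(h)+C\lambda$, so (K2) is strict for large $T$.

*Step 5: (K1) does not bind.* Let $g$ be off protocol and end in $a$. Let $\hat\sigma$ be the distribution given by the right side of (3) at $g$.

Type $\omega$ can play each later action $a'$ with probability $e^{-k_\omega(a')}$. Her cost per round is then the expected relative entropy of $\sigma$ with respect to $\sigma^*$. By (K1), this is at most $(e^{T^{-3}}-1)^2\le4T^{-6}$. Hence $0\le L_\omega(gb)\le4T^{-5}$. Together with (14), this gives

$$|\log\hat\sigma(b)-\log\sigma^*(b\mid a)|\le8T^{-5}+C\lambda Te^{-\lambda\varepsilon T}<T^{-3}$$

for large $T$, uniformly in $\lambda\ge\lambda_0$.

Hold the human policy and the rest of $\sigma$ fixed. The expected cost is strictly convex in $\sigma(\cdot\mid g)$ and is minimized at $\hat\sigma$. If $\sigma(\cdot\mid g)\ne\hat\sigma$, a small move toward $\hat\sigma$ therefore lowers $F$. It preserves (K1) by convexity and (K2) by Step 4. So $\sigma(\cdot\mid g)=\hat\sigma$, and (K1) is strict.

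Every minimizer is thus an interior point of $\mathcal K$ and a local minimum of $F$. The same small move now shows that (3) holds at every history. Every minimizer therefore gives a stable equilibrium with properties 1–3. ∎

We record two consequences for these equilibria.

First, suppose the required actions from an active $h$ until release form a fixed sequence, whatever the robot does. Let $W_\theta(h)$ be the sum of $\min_b\ell_\theta(a,b)$ over that sequence. A type $\theta\ne\omega$ follows the sequence with probability at least $1-T|A|e^{-\lambda\varepsilon T}$, and the total entropy is at most $ZT$. For large $T$, therefore,

$$L_\theta(h)\ge\lambda\big(W_\theta(h)-\varepsilon T\big).\tag{17}$$

Second, let $h_0,\dots,h_t$ be successive active histories from the root, with outcomes $(a_i,b_i)$. Suppose the robot plays each $b_i$ with probability at least $1-e^{-\lambda\varepsilon T}$. For large $T$, (1) gives

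$$L_\omega(h_{i-1}a_i)\ge\lambda\ell_\omega(a_i,b_i)+L_\omega(h_i)-1/T.$$

The product of the probabilities (2) then telescopes to

$$w_\omega(h_t)\le\exp\Big(L_\omega(\varnothing)+1-\lambda\sum_{i\le t}\ell_\omega(a_i,b_i)\Big).$$

By parts 2 and 3 of the lemma,

$$\mu_{h_t}(\omega)\le\exp\Big(\lambda C-\lambda\sum_{i\le t}\ell_\omega(a_i,b_i)\Big).\tag{18}$$

### 5.3 Arbitrary Scripts

**Proof of Theorem 2.** Let $a^\dagger$ be wasteful for a type $\theta^\dagger\ne\omega$, and put

$$q^\dagger=\min_b\ell_{\theta^\dagger}(a^\dagger,b),\qquad\alpha=\frac{m}{6(R+2D+m)}.$$

Choose positive $\varepsilon\le m/8$ and $c\le\min(\alpha,\varepsilon/2)$ so small that

$$\tfrac12P_0(\theta^\dagger)(q^\dagger\alpha-\varepsilon)\ge(R+1)c+4\varepsilon.\tag{19}$$

The protocol requires and suggests the actions of the script. If the robot follows all $n$ rounds, there is one more active round, with any required action, and then release. After the robot's first departure from the script, the protocol instead requires $a^\dagger$ for $\lceil\alpha T\rceil$ rounds and then releases.

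Let $\beta(h)$ be $R$ times the largest possible number of rounds until release. This is a budget of kind (a). For large $T$, release occurs by round $3\alpha T$. Thus

$$\beta(h)+(2D+m)|h|\le mT/2,$$

which implies (9). Take an equilibrium from Lemma 1.

We show by backward induction on $t\le n$ that the robot, having reached round $t$ of the script, departs with probability at most $e^{-\lambda\varepsilon T}$. Let $g$ be the history at which it chooses.

Suppose it plays $b_t$. A type $\theta\ne\omega$ can follow the protocol. By the induction hypothesis, the robot then completes the script except with probability $Te^{-\lambda\varepsilon T}$. The cost after release is at most $\lambda\varepsilon T$. Hence

$$\begin{aligned}f_\theta(a_t,b_t)+L_\theta(gb_t)&\le\lambda(R+1)(n+1)+\lambda\varepsilon T+\lambda(R+1)T^2e^{-\lambda\varepsilon T}\\&\le\lambda\big((R+1)c+2\varepsilon\big)T.\end{aligned}$$

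Part 3 of the lemma gives the same final bound for $\omega$.

Suppose instead that it plays $b\ne b_t$. All costs are nonnegative. By (17), type $\theta^\dagger$ alone contributes at least $\frac12P_0(\theta^\dagger)\lambda(q^\dagger\alpha-\varepsilon)T$ to the posterior expected cost.

Equations (3) and (19) give $\sigma(b\mid g)\le e^{-2\lambda\varepsilon T}$. Summing over $b$ completes the induction.

For each $\theta\ne\omega$, the script therefore fails with probability at most $T(|A|+1)e^{-\lambda\varepsilon T}\le e^{-c\lambda T}$. The posterior bound is (18). ∎

**Proof of Corollary 1.** If $e_*<0$, some $\theta$ has $e_\theta(a)<0$ for every $a$. The other type is then absorbing.

Suppose $e_*>0$. Fix $\theta$, let $\omega$ be the other type, and let $b'$ be $\omega$'s best reply to $a_\theta$. Let $b$ be an optimal reply to $a_\theta$ under some belief. If that belief is concentrated on $\omega$, then $b=b'$. Otherwise, since $b$ is no better than $b'$ for $\omega$, it must be no worse for $\theta$. In either case the evidence for $\theta$ at $(a_\theta,b)$ is at least $e_\theta(a_\theta)>0$.

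By compactness of the set of beliefs, every other reply is suboptimal by a uniform positive amount. Definition 3 therefore holds for some $\gamma>0$ independent of $T$. ∎

### 5.4 The Folk Theorem

**Proof of Theorem 3.** *Part 1.* The total entropy of play lies in $[0,ZT]$. Type $\theta$ can always play an action attaining $p$, so

$$\lambda\,\mathrm{Reg}_\theta-ZT\le\lambda pT.$$

The robot can always play a best reply for $\theta$. Since $\ell_\omega=\xi(R-\ell)\le\xi R$, this gives

$$\lambda P_0(\theta)\mathrm{Reg}_\theta-ZT\le\lambda T\big(P_0(\theta)q+P_0(\omega)\xi R\big).$$

The claim follows from $P_0(\theta)\ge1/2$.

*Part 2.* Choose a rational distribution $\nu'$ within $\tau/4$ of $\nu$ such that $x:=\mathbb E_{\nu'}\ell<\min(p,q)$. Fix a periodic script with frequencies $\nu'$.

Choose $y$ with $x<y<\min(p,q)$ and $y/q$ rational. Mixing an optimal action with an action attaining $q$ gives a periodic *penalty sequence* of human actions, along which $\min_b\ell(a,b)$ averages $y$.

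Put $n=\lceil(1-\tau/2)T\rceil$ and $n'=\lfloor(1-\tau/4)T\rfloor$. The protocol follows the script for $n$ rounds, has one more active round, and releases. If the robot departs during the first $n$ rounds, the protocol instead requires the penalty sequence through round $n'$, suggests best replies for $\theta$, and then releases.

Let $\beta(h)$ be $\theta$'s loss until release when both actors follow the protocol. This is a budget of kind (b). By periodicity,

$$\beta(h)=\begin{cases}x(n-|h|)+O(1)&\text{on the script},\\ y(n'-|h|)+O(1)&\text{during a penalty}.\end{cases}$$

The best replies for $\omega$ maximize $\ell$, so $m\ge p-\xi R$. Also $D=\xi R$. Take

$$\xi\le\frac{(p-y)\tau}{16R},\qquad\varepsilon=\frac{\tau\min(y,p-y)}{80}.$$

Then $\omega$ is absorbing. Every active history has $T-|h|\ge\tau T/4$ and $\beta(h)\le y(T-|h|)+O(1)$. For large $T$, therefore,

$$m(T-|h|)-\beta(h)-2D|h|\ge(p-y)\tau T/4-2\xi RT-O(1)\ge4\varepsilon T.$$

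This is (9), so Lemma 1 applies.

Let $g$ be the robot's decision history in round $t\le n$ of the script, and let $b\ne b_t$. By (17) and part 2 of the lemma,

$$L_\theta(gb)-L_\theta(gb_t)\ge\lambda\big[y(n'-t)-x(n-t)-2\varepsilon T-O(1)\big]\ge\lambda\big[18\varepsilon T-O(1)\big].$$

We have $\mu_g(\theta)\ge1/4$. The immediate costs and $\omega$'s continuation costs are $O(\lambda)$. By (3), the robot departs with total probability at most $e^{-\lambda\varepsilon T}$.

Under $\theta$, the script is thus completed except with probability $T(|A|+1)e^{-\lambda\varepsilon T}$. On completion, the outcome frequencies are within $3\tau/4+O(1/T)\le\tau$ of $\nu$. Finally, along the script,

$$\sum_{i\le t}\ell_\omega(a_i,b_i)=\xi(R-x)t+O(1),$$

and $x<R$. So (18) gives the posterior bound. ∎

### 5.5 Iterated Best Response

**Proof of Proposition 1.** Let $\Gamma(\sigma)$ be the robot's best response to the human's best response (2). The map $\Gamma$ is continuous, and its image is a compact set of full-support policies. It never increases $F$. Best responses to full-support policies are unique, so $\Gamma$ strictly decreases $F$ at any full-support policy that it does not fix.

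Along an orbit, $F$ converges. Every limit point $\sigma$ therefore has $F(\Gamma(\sigma))=F(\sigma)$. It is a fixed point, and so gives an equilibrium.

Let $\mathcal M$ be the compact set of minimizers of $F$ on $\mathcal K$ in Lemma 1. The proofs of Theorems 2 and 3(2) apply to each of its points. It lies in the interior of $\mathcal K$ and is fixed pointwise by $\Gamma$. Define

$$\mathcal N_\delta=\{\sigma\in\mathcal K:F(\sigma)<\min_{\mathcal K}F+\delta\}.$$

By compactness, $\mathcal N_\delta$ lies in any given neighborhood of $\mathcal M$ once $\delta$ is small. For small $\delta$ it is therefore open, and continuity gives $\Gamma(\mathcal N_\delta)\subset\mathcal K$. Since $\Gamma$ does not increase $F$, we conclude that $\Gamma(\mathcal N_\delta)\subset\mathcal N_\delta$. ∎

## References

Abreu, D. On the theory of infinitely repeated games with discounting. *Econometrica*, 56, 1988.

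Ananthakrishnan, N., Bedaywi, M., Jordan, M. I., Russell, S., and Haghtalab, N. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.

Aumann, R. J. and Sorin, S. Cooperation and bounded recall. *Games and Economic Behavior*, 1, 1989.

Carey, R. Incorrigibility in the CIRL framework. *AIES*, 2018.

Cho, I.-K. and Kreps, D. M. Signaling games and stable equilibria. *Quarterly Journal of Economics*, 102, 1987.

Cripps, M. W. and Thomas, J. P. Reputation and perfection in repeated common interest games. *Games and Economic Behavior*, 18, 1997.

Fern, A., Natarajan, S., Judah, K., and Tadepalli, P. A decision-theoretic model of assistance. *Journal of Artificial Intelligence Research*, 50, 2014.

Fisac, J. F., et al. Pragmatic-pedagogic value alignment. *ISRR*, 2017.

Fudenberg, D. and Maskin, E. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica*, 54, 1986.

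Hadfield-Menell, D., Dragan, A., Abbeel, P., and Russell, S. Cooperative inverse reinforcement learning. *NIPS*, 2016.

Hume, D. *A Treatise of Human Nature*, Book III, Part II, Section II. 1740.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *NIPS*, 2016.

Lagunoff, R. and Matsui, A. Asynchronous choice in repeated coordination games. *Econometrica*, 65, 1997.

Lazarski, E. and Fisac, J. F. Corrigible assistance in one round: Pragmatic-pedagogic best response. arXiv:2607.27508, 2026.

Malik, D., Palaniappan, M., Fisac, J. F., Hadfield-Menell, D., Russell, S., and Dragan, A. D. An efficient, generalized Bellman update for cooperative inverse reinforcement learning. *ICML*, 2018.

McKelvey, R. D. and Palfrey, T. R. Quantal response equilibria for extensive form games. *Experimental Economics*, 1, 1998.

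Ziebart, B. D., Bagnell, J. A., and Dey, A. K. Modeling interaction via the principle of maximum causal entropy. *ICML*, 2010.
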